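# Perfect Universal Steganography of Finite Memoryless Hosts under a Distortion Constraint: The Optimum Expected Payload to within a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balado and Haughton asked for the optimum embedding rate of perfect universal steganography of a finite memoryless host, with a passive warden, when the output must stay close to the host. We determine the optimum expected payload to within a constant number of bits for the whole host. Consider any hard constraint that is invariant under permutations of the positions, and let $V$ be the number of rearrangements of the host that it admits. No error-free code embeds more than $\log V$ bits on average, even with a secret key. We construct a keyless, error-free and exactly perfect variable-length code that embeds at least $\log V-\log(2e)-o(1)$ bits on average as $V\to\infty$, uniformly in the alphabet, histogram and constraint. For such codes the constant $\log(2e)\approx2.44$ cannot be lowered below 2, and for some constraints choosing the number of bits before reading the message costs $\log\log V-O(1)$. For a fixed $q$-ary alphabet, a symmetric additive distortion, and symbol frequencies and distortion level away from their extremes, the optimum at length $n$ is $nC-\frac q2\log n+O(1)$, where $C$ is the Wang–Moulin capacity. If distortion is averaged over hosts and messages, a keyless code with a fixed message set also attains this value. The codes use randomized encoders and are not claimed to be efficient.

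## I. Introduction

A steganographic encoder hides a message in a host signal so that a warden who inspects the result cannot tell that anything was hidden. We consider a passive warden, who forwards the signal unchanged. The encoder is *perfect* if its output has exactly the distribution of the host [2], and *universal* if this holds for all memoryless sources at once.

When the output need not resemble the host, the problem is well understood at every finite length. The encoder must output one of the $r$ rearrangements of the host, so it embeds at most $\log r$ bits. A keyless code of Ryabko and Ryabko [3] embeds at least $\log r-2$ bits on average.

Balado and Haughton [1] stressed that with real signals the output must also stay close to the host, and asked for the optimum rate under such a constraint. Their answer, which they describe as suboptimal, is partitioned permutation coding: the host is divided into parts and each part is rearranged separately.

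Here we determine how far that answer can be improved. If the constraint leaves $V$ rearrangements available, then $\log V$ is an upper bound on the payload. There are two obstacles to reaching it. First, the decoder does not know the host, so the codewords for each message must come close to every host. Such coverings can waste a factor of order $\log V$. Second, without a key all $r$ codewords must be produced with exactly the same probability, although their neighborhoods overlap in an essentially arbitrary way.

Theorem 1 shows that for every permutation-invariant constraint, a variable-length code overcomes both obstacles at a bounded cost in expected payload. The cost is below 2.45 bits as soon as $\log V\ge630$. Theorem 2 treats the distortion measures of [1] on a fixed alphabet. Away from degenerate histograms and distortion levels, it gives the exact logarithmic term of the optimum.

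The paper is arranged as follows. Section II gives the notation and the setting, and Section III reviews earlier work. Section IV proves Theorem 1 and two limits on improving it. Section V proves Theorem 2. Section VI gives numerical examples, and Section VII concludes.

## II. Preliminaries

*a) Notation:* Logarithms are to base 2. The host $\mathbf x$ and the codeword $\mathbf y$ are $n$-vectors over an alphabet of $q$ symbols. The histogram of $\mathbf x$ is $\mathbf h$, and its type is $\mathbf p=\mathbf h/n$. The set $\mathcal T$ of rearrangements of $\mathbf x$ has $r=n!/(h_1!\cdots h_q!)$ elements. The length of a binary string $u$ is $|u|$.

*b) Setting:* The message is a uniform point of $[0,1)$, or equivalently a stream of fair bits, independent of the host. The encoder may use private randomness. In a *keyed* code both parties also share a random key, independent of host and message. The decoder maps $\mathbf y$, and the key if there is one, to an interval $\mathcal I(\mathbf y)\subseteq[0,1)$. All codes are error-free: this interval contains the message with probability one.

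A code is perfect and universal if and only if, for every histogram, a uniform $\boldsymbol X\in\mathcal T$ yields a uniform $\boldsymbol Y\in\mathcal T$. To see this, write $\Pr\{\boldsymbol Y=\mathbf y\}=\Pr\{\boldsymbol X=\mathbf y\}$ as an identity between homogeneous polynomials in the symbol probabilities, and compare coefficients.

The decoder therefore knows $\mathbf h$, and each histogram can be treated separately. From now on $\mathbf h$ is fixed, $\boldsymbol X$ is uniform on $\mathcal T$, and "perfect" includes "universal". The *payload* is

$$L\triangleq \mathrm E\left\{\log\frac1{|\mathcal I(\boldsymbol Y)|}\right\},$$

and the embedding rate is $L/n$. Two kinds of code will be constructed.

- In a *variable-length code*, each codeword has a binary string as its label, and the label of $\boldsymbol Y$ is always a prefix of the message. Then $L$ is the expected number of bits delivered.
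- In a *fixed-size code*, as in [1], the decoder identifies one of $M$ equiprobable messages. Then $L=\log M$.

A variable-length encoder may look at more bits than it delivers. Undelivered bits should then be encrypted afresh before being offered to another host, as in [10]. Section IV-E shows that looking ahead is necessary for Theorem 1.

A *hard constraint* is a nonempty relation $\mathbf x\sim\mathbf y$ on $\mathcal T$ that host and codeword must satisfy with probability one. It is *invariant* if it is preserved when the same permutation of positions is applied to both vectors. Bounds on the squared Euclidean distance, on the number of changes and on the largest change are all invariant, and so are their combinations.

Permutations act transitively on $\mathcal T$. Under an invariant constraint, every host therefore has the same number $V$ of admissible codewords, which we call its neighbors. Every set $\mathcal B(\mathbf y)\triangleq\{\mathbf x:\mathbf x\sim\mathbf y\}$ also has $V$ elements.

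## III. Prior Work and Problem History

The bound $\log r-2$ of Ryabko and Ryabko [3] adapts Elias's method for extracting fair bits [4]. It needs a set of equiprobable signals that the decoder can identify from any one of its members. Partitioned permutation coding [1] keeps this structure and shrinks the sets to control distortion.

For integer symbols and average squared distortion $D$ per element, Balado and Haughton prove that the rate of a partitioned code is below

$$\rho_u=\tfrac12\log\left(2\pi e\left(\tfrac D2+\tfrac1{12}\right)\right),\tag{1}$$

and they use $\rho_u$ as the benchmark for the problem. The neighborhoods of different hosts do not form a partition, however, and (1) does not hold for general codes.

The asymptotic limit was found by Wang and Moulin [5, Proposition 3]; see also [6]. For a per-letter distortion $s$, it is

$$C\triangleq\max\{H(Y|X):\ X\text{ and }Y\text{ have law }\mathbf p,\ \mathrm E\{s(X,Y)\}\le D\}.\tag{2}$$

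Their codes have vanishing error probability and are made perfect by a secret random permutation of the $n$ positions. Recent one-shot results on information hiding by Liu and Li [7] cover active attacks, but allow errors and do not require the host distribution to be preserved.

Error-free embedding of a fixed message set under a hard constraint is a covering problem [8]. For a symmetric and reflexive constraint, the work of Feige et al. [9] provides $(1-o(1))V/\ln V$ disjoint dominating sets. Adding the secret permutation of [5] gives a keyed perfect code with payload $\log V-\log\log V-O(1)$. This is the best general finite-length guarantee that we know how to derive from earlier work. Theorem 1 removes both the key and the growing loss.

Several of our tools are borrowed.

- Working in small random batches is Rödl's method [11], and keeping a reserve for the final step is in the spirit of the absorbing method [12].
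- Property 3 is a form of the edge walk of Lovett and Meka [13]. Bansal [14] developed the combination of exact linear constraints with concentration.
- The example with quadratic residues follows Graham and Spencer [15].
- Volume estimates like Property 4 appear in the work of Zhang, Yang and Wei [16].

We use the inequalities of Hoeffding and of Efron and Stein in their standard forms [17].

## IV. Embedding under a Hard Constraint

**Theorem 1.** *Consider any alphabet, histogram and invariant hard constraint. Every perfect code that obeys the constraint, keyed or not, has $L\le\log V$. If $V\ge2^{240}$, there is a keyless perfect variable-length code that obeys it and has*

$$L\ \ge\ \log V-\log(2e)-\frac{15\log V}{\lfloor V^{1/30}\rfloor}.\tag{3}$$

For smaller $V$, one may use empty labels and output a uniformly chosen neighbor. The loss is thus bounded by an absolute constant for all $V$.

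The upper bound is immediate. Given the host and the key, $\mathbf y$ can be output only when the message lies in $\mathcal I(\mathbf y)$, so

$$\Pr\{\boldsymbol Y=\mathbf y\mid\text{host, key}\}\le|\mathcal I(\mathbf y)|.\tag{4}$$

Hence $L$ is at most the conditional entropy of $\boldsymbol Y$, which is at most $\log V$.

The proof of (3) uses only that $\sim$ is a $V$-regular bipartite graph. Throughout it,

$$\kappa\triangleq\lfloor V^{1/30}\rfloor\ge256,\qquad\lambda\triangleq\lfloor\log V\rfloor+1.$$

Since $V<(\kappa+1)^{30}$, we have $Ve^{-\kappa}\le\kappa^{-10}$.

### A. Codes as allotments

A *cell* is a pair $(\mathbf x,m)\in\mathcal T\times\{0,1\}^\lambda$, where $m$ stands for the first $\lambda$ message bits. A *supply* is a function $\varphi$ on cells with $0\le\varphi\le2^{-\lambda}$. Its mass is the sum of its values, and we write $\varphi(\mathbf x)=\sum_m\varphi(\mathbf x,m)$.

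An *allotment* for $\mathbf y$ is a pair $(u,g)$, where $u$ is a binary string and $g$ is a supply of mass one that vanishes unless $\mathbf x\sim\mathbf y$ and $u$ is a prefix of $m$. Every allotment satisfies

$$g(\mathbf x)\le2^{-|u|},\qquad\text{and hence}\qquad|u|\le\log V.\tag{5}$$

Suppose that every codeword has an allotment $(u_{\mathbf y},g_{\mathbf y})$ and that

$$\sum_{\mathbf y}g_{\mathbf y}(\mathbf x,m)=2^{-\lambda}\quad\text{for every cell}.\tag{6}$$

On input $(\mathbf x,m)$, let the encoder output $\mathbf y$ with probability $2^\lambda g_{\mathbf y}(\mathbf x,m)$, and let the decoder return $u_{\mathbf y}$. This code obeys the constraint and makes no errors. It is perfect because every $g_{\mathbf y}$ has mass one, and its payload is $\frac1r\sum_{\mathbf y}|u_{\mathbf y}|$.

We will serve the codewords in turn. A codeword served when a fraction $\tau$ of the supply remains will receive a label of expected length nearly $\log(\tau V/2)$ or more. Averaging over $\tau\in(0,1)$ gives $\log V-\log(2e)$. The main work is to make (6) hold exactly at the end.

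### B. Options for one codeword

The remaining supply may be spread very unevenly over the messages. The first property holds however it is spread.

**Property 1 (Splitting).** *Let $\varphi$ be a supply of mass $F\ge1$ on the hosts in $\mathcal B(\mathbf y)$. There is a random allotment $(u,g)$ for $\mathbf y$ with*

$$g\le\varphi,\qquad\mathrm E\{g\}=\varphi/F,\qquad\mathrm E\{2^{-|u|}\}\le2/F.$$

*Proof.* We prove the following by downward induction on the length of a string $v$. If $\varphi$ has mass at least one and is supported on messages with prefix $v$, then $\varphi=\sum_iw_ig_i$ for allotments $(u_i,g_i)$ and weights $w_i\ge1$ with

$$\sum_iw_i2^{-|u_i|}\le2^{1-|v|}.\tag{7}$$

For $|v|=\lambda$ there is no such $\varphi$, because $V2^{-\lambda}<1$. Otherwise there are three cases.

1. The mass is less than two. Use a single allotment, proportional to $\varphi$, with label $v$.
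2. The parts with prefixes $v0$ and $v1$ both have mass at least one. Apply induction to each. Each contributes at most $2^{-|v|}$ to (7).
3. The mass is at least two, but one part has mass less than one. Bring that part up to mass one with a fraction of the other, and label the result $v$. This contributes $2^{-|v|}$. The remainder has mass at least one and is supported on a single child of $v$, so by induction it contributes at most $2^{-|v|}$.

Now take $v$ empty and choose allotment $i$ with probability $w_i/F$. Since $w_i\ge1$, we have $g_i\le\varphi$. ∎

Many codewords will have to keep their options open at the same time. We therefore reduce the options to a short menu while keeping the mean at each host exact.

**Property 2 (Menus).** *Let $1/\kappa\le\tau\le1$, and let $\varphi$ be a supply on $\mathcal B(\mathbf y)$ with $\varphi(\mathbf x)=\tau$ at each of these hosts. There are finitely many allotments $(u_i,g_i)$ for $\mathbf y$, with $g_i\le\varphi$, and probabilities $z_i^0$ such that, for all $\mathbf x\in\mathcal B(\mathbf y)$,*

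$$\sum_iz^0_ig_i(\mathbf x)=\frac1V,\tag{8}$$

$$\max_ig_i(\mathbf x)\le\frac{\kappa^2}V,\qquad\sum_ig_i(\mathbf x)\le\frac{2\kappa^7}V,\tag{9}$$

$$\sum_iz^0_i|u_i|\ge\log\frac{\tau V}2-\frac{4\log V}\kappa.\tag{10}$$

*Proof.* Apply Property 1 with $F=\tau V$. Then $\mathrm E\{g(\mathbf x)\}=1/V$, and Jensen's inequality gives $\mathrm E\{|u|\}\ge\log(\tau V/2)$. Call an allotment *short* if $2^{-|u|}>\kappa^2/V$. By Markov's inequality this has probability at most $2/(\tau\kappa^2)\le2/\kappa$.

Draw $k=\kappa^7$ independent allotments, and let $\mathcal J$ index those that are not short. By (5), these have $g_i(\mathbf x)\le\kappa^2/V$. By Hoeffding's inequality, each of the $V+1$ inequalities

$$\frac1k\sum_{i\in\mathcal J}g_i(\mathbf x)\le\frac{1+1/\kappa}V\quad(\mathbf x\in\mathcal B(\mathbf y)),\qquad\frac1k\sum_{i\in\mathcal J}|u_i|\ge\log\frac{\tau V}2-\frac{3\log V}\kappa$$

fails with probability at most $e^{-2\kappa}$. Fix a draw for which all of them hold.

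Put $z_i^0=(1-1/\kappa)/k$ for $i\in\mathcal J$. Give the remaining probability $z_0^0\ge1/\kappa$ to one more allotment, which has the empty label and

$$g_0(\mathbf x,m)=\frac{\varphi(\mathbf x,m)}{\tau z_0^0}\Big(\frac1V-\sum_{i\in\mathcal J}z_i^0g_i(\mathbf x)\Big).$$

This function is nonnegative and has mass one. Moreover $g_0(\mathbf x)\le\kappa/V\le\tau$, so $g_0\le\varphi$. Equation (8) holds by construction, and (9) and (10) follow from the inequalities above. ∎

### C. Joint choice among the options

Independent choices from the menus would leave small imbalances, which a perfect code cannot tolerate. The next property lets us keep linear equations exact while making almost all the choices.

**Property 3 (Edge walk, after [13]).** *Let $\mathcal Q$ be a polytope contained in a product of $b$ probability simplices, and let $\mathbf z^0\in\mathcal Q$. There is a random $\mathbf z\in\mathcal Q$ with mean $\mathbf z^0$ such that*

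$$\mathrm E\{e^{\mathbf a^t(\mathbf z-\mathbf z^0)}\}\le e^{\kappa\|\mathbf a\|^2/2}\quad\text{for all }\mathbf a,\tag{11}$$

*and the smallest face of $\mathcal Q$ containing $\mathbf z$ has expected dimension at most $b/\kappa$.*

*Proof.* Start at $\mathbf z^0$ and run standard Brownian motion inside the smallest face containing the current point. On hitting the relative boundary, continue in the smaller face, and stay put at a vertex. Let $\mathbf z$ be the position at time $\kappa$.

The process is a bounded martingale whose covariance rate is an orthogonal projection. The quadratic variation of $\mathbf a^t\mathbf z$ is therefore at most $\kappa\|\mathbf a\|^2$, which gives (11).

Let $d_\theta$ be the dimension of the face at time $\theta$. It is nonincreasing in $\theta$, and $\|\mathbf z\|^2\le b$. Hence

$$b\ge\mathrm E\{\|\mathbf z\|^2\}-\|\mathbf z^0\|^2=\int_0^\kappa\mathrm E\{d_\theta\}\,d\theta\ge\kappa\,\mathrm E\{d_\kappa\}.\qquad∎$$

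### D. Construction and payload

*a) Reserve and batches:* Put

$$R=\kappa^8,\qquad\eta=\frac1{2\kappa^9},\qquad\tau_j=1-\frac{j-1}R-\frac6\kappa.$$

Independently, place each codeword in a *reserve* $\mathcal U$ with probability $2\eta$, and otherwise in one of $R$ batches chosen uniformly. Let $c(\mathbf x)$ be the number of neighbors of $\mathbf x$ in the reserve.

Call a host *good* if $c(\mathbf x)\ge\eta V$ and it has at most $(1+1/\kappa)V/R$ neighbors in each batch. By Hoeffding's inequality, a host fails to be good with probability at most $(R+1)e^{-2\eta^2V}\le e^{-\kappa}$.

A codeword $\mathbf y$ in batch $j$ is *active* if $\tau_j\ge1/\kappa$ and all hosts in $\mathcal B(\mathbf y)$ are good. The other codewords outside the reserve are *idle*. When $\tau_j\ge1/\kappa$, the number $b_j$ of active codewords in batch $j$ satisfies

$$\mathrm E\{b_j\}\ge r\Big(\frac{1-2\eta}R-Ve^{-\kappa}\Big)\ge\Big(1-\frac1\kappa\Big)\frac rR.\tag{12}$$

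We start with supply $2^{-\lambda}$ in every cell and serve the active codewords batch by batch. The *drift* of a host is

$$\Delta(\mathbf x)\triangleq\sum_{\mathbf y\text{ served},\ \mathbf x\sim\mathbf y}\Big(g_{\mathbf y}(\mathbf x)-\frac1V\Big).$$

Hosts that are not good have no active neighbors, so their drift is zero. We maintain two conditions, both true at the start:

$$\Delta(\mathbf x)\le\eta\quad\text{for every host }\mathbf x,\tag{13}$$

$$\sum_{\mathbf x\in\mathcal B(\mathbf y)}\frac{\Delta(\mathbf x)}{c(\mathbf x)}=0\quad\text{for every }\mathbf y\in\mathcal U.\tag{14}$$

There are only $|\mathcal U|$ equations in (14), but they will suffice to make the code exactly perfect.

*b) Serving batch $j$:* Take its active codewords one at a time. For each $\mathbf y$, scale the available supply down to mass $\tau_j$ at each host of $\mathcal B(\mathbf y)$, and apply Property 2 to the result. Then set aside the cellwise maximum $\max_ig_{\mathbf y,i}$ of the menu, making it unavailable to the rest of the batch.

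There is always enough supply for this. At a good host, earlier batches have used at most

$$(j-1)\frac{1+1/\kappa}R+\eta\le\frac{j-1}R+\frac2\kappa$$

by (13). By (9), the current batch sets aside at most $(2V/R)(2\kappa^7/V)=4/\kappa$. So at least $\tau_j$ remains.

Now consider assigning a probability vector $\mathbf z_{\mathbf y}$ to each menu and serving $\mathbf y$ with

$$g_{\mathbf y}=\sum_iz_{\mathbf y,i}\,g_{\mathbf y,i}.$$

This always fits within the supply set aside for $\mathbf y$. Let $\mathcal Q$ be the polytope of joint assignments after which (13) and (14) hold. By (8), the assignment $\mathbf z^0$ changes no drift, so $\mathbf z^0\in\mathcal Q$. Choose $\mathbf z\in\mathcal Q$ by Property 3.

If $\mathbf z_{\mathbf y}$ is concentrated on one option, give $\mathbf y$ the label of that option. Otherwise call $\mathbf y$ *undecided* and give it the empty label. In both cases $\mathbf y$ has a valid allotment. Finally, release the supply that was set aside but not used.

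*c) Completion:* After the last batch, the supply remaining at $\mathbf x$ has mass

$$\frac{\#\{\text{idle neighbors of }\mathbf x\}+c(\mathbf x)}V-\Delta(\mathbf x).$$

Give mass $1/V$ to each idle neighbor and mass $1/V-\Delta(\mathbf x)/c(\mathbf x)$ to each neighbor in the reserve. At a good host the latter amount is nonnegative by (13), and at any other host the drift is zero. All these codewords receive the empty label, so it does not matter which cells the mass comes from.

The supply is now used up exactly. Each idle codeword has mass one, and by (14) so does each codeword in the reserve. Thus (6) holds for every outcome of the construction.

*d) Payload:* We first show that (13) is rarely tight. In one batch, the drift of $\mathbf x$ changes by $\mathbf a^t(\mathbf z-\mathbf z^0)$, where $a_{\mathbf y,i}=g_{\mathbf y,i}(\mathbf x)$. By (9), each neighbor of $\mathbf x$ in the batch contributes at most $2\kappa^9/V^2$ to $\|\mathbf a\|^2$.

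Condition on the partition into batches and apply (11) to the batches successively. Since $\mathbf x$ has $V$ neighbors in all, after any batch we have $\mathrm E\{e^{\theta\Delta(\mathbf x)}\}\le e^{\theta^2\kappa^{10}/V}$ for all $\theta$. Therefore

$$\Pr\{\Delta(\mathbf x)\ge\eta\}\le\exp\Big(-\frac V{16\kappa^{28}}\Big)\le e^{-\kappa}.\tag{15}$$

Next consider the smallest face of $\mathcal Q$ containing $\mathbf z$. Each undecided codeword has at least one degree of freedom within its simplex. The only other constraints that define the face are (14) and the tight cases of (13). The number of undecided codewords in the batch is thus at most the dimension of the face, plus $|\mathcal U|$, plus the number of hosts with $\Delta(\mathbf x)=\eta$. By Property 3 and (15), the expected total over all batches is at most

$$\frac r\kappa+R\,(2\eta r+re^{-\kappa})\le\frac{3r}\kappa.\tag{16}$$

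The label of a decided codeword has length $\sum_iz_{\mathbf y,i}|u_{\mathbf y,i}|$. An undecided codeword falls short of this sum by at most $\log V$. Since $\mathbf z$ has conditional mean $\mathbf z^0$, equations (10), (12) and (16) give

$$\mathrm E\{L\}\ge\frac1R\sum_{j:\ \tau_j\ge1/\kappa}\log\frac{\tau_jV}2-\frac{8\log V}\kappa.$$

The function $\log(\tau V/2)$ is increasing, is positive for $\tau\ge1/\kappa$, and is at most $\log V$ for $\tau\le1$. So the first term is at least

$$\int_{1/\kappa}^{1-6/\kappa}\log\frac{\tau V}2\,d\tau\ \ge\ \log\frac V{2e}-\frac{7\log V}\kappa.$$

Some outcome of the construction therefore satisfies (3). This proves Theorem 1. ∎

### E. Limits on further improvement

*1) The constant cannot be less than 2:* This is already so in the unconstrained setting of [3], [4]. Take a binary host of weight one and length $n=2^k-1$, and admit every rearrangement, so that $V=r=n$.

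In a keyless perfect variable-length code, the codewords whose label extends a given string of length $j$ have total probability at most $2^{-j}$. There are thus fewer than $2^{k-j}$ of them. Summing over strings and lengths gives

$$L\le\sum_{j=1}^k\frac{2^j(2^{k-j}-1)}{2^k-1}=k-2+\frac k{2^k-1}=\log V-2+o(1).$$

*2) The length must depend on the message:* Consider perfect codes, keyed or not, that are either of fixed size or deliver a number of bits that is independent of the message given the host and key. We exhibit invariant constraints under which every such code has

$$L\le\log V-\log\log V+O(1).\tag{17}$$

Let $n\equiv1\pmod4$ be a large prime, and let the host contain every residue modulo $n$ once. Admit $\mathbf y$ when it is obtained by adding the same square modulo $n$, possibly zero, to every element of $\mathbf x$. Then $V=(n+1)/2$. Each component of the relation is a copy of $\mathbb Z_n$ in which $x\sim y$ if and only if $y-x$ is a square.

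Let $\chi$ be the quadratic character. Weil's bound [18, Theorem 5.41] gives, for every nonempty $\mathcal S\subseteq\mathbb Z_n$,

$$\Big|\sum_x\prod_{y\in\mathcal S}\chi(y-x)\Big|\le|\mathcal S|\sqrt n.$$

Put $k=\lfloor\frac18\log n\rfloor$, and take any family of at least $2n/k$ disjoint subsets of $\mathbb Z_n$. It contains $M'\ge n/k$ sets $\mathcal S_i$ of size at most $k$. Define

$$\psi_i(x)=\prod_{y\in\mathcal S_i}(1-\chi(y-x))\in[0,2^k],\qquad\bar\psi=\frac1{M'}\sum_i\psi_i.$$

Expanding the products shows that $\psi_i$, and $\psi_i\psi_{i'}$ for $i\ne i'$, have average $1+O(k4^k/\sqrt n)$ over $x$. Hence $(\bar\psi-1)^2$ has average $O(n^{-1/4}\log n)$.

Suppose that $x$ has a neighbor in every set of the family. Then $\psi_i(x)=0$, except possibly for the one set that contains $x$, and so $\bar\psi(x)\le1/2$. Only a fraction $O(n^{-1/4}\log n)$ of the hosts can have this property.

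Now fix the key. In a fixed-size code, every host has a neighbor for every message, so $M<2n/k$. In the variable-length case, a host that uses length $j$ has a neighbor for each of the $2^j$ labels, and in particular $j\le\log n$. Lengths with $2^j\ge2n/k$ therefore contribute only $O(n^{-1/4}\log^3n)$ to the payload. In both cases $L\le\log(2n/k)+o(1)$, which is (17).

## V. Embedding Rate under an Additive Distortion

Fix $q\ge2$, a number $\varepsilon>0$, and a symmetric per-letter distortion with $s(a,a)=0$ and $s(a,b)>0$ for $a\ne b$. Write $s(\mathbf x,\mathbf y)=\sum_is(x_i,y_i)$. This covers the squared Euclidean and Hamming distances used in [1].

Unpartitioned permutation coding has average distortion $D_0=\sum_{a,b}p_ap_bs(a,b)$ per element. We assume throughout this section that

$$\min_ap_a\ge\varepsilon,\qquad\varepsilon\le D\le D_0-\varepsilon.\tag{18}$$

All constants depend only on $q$, $s$ and $\varepsilon$.

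**Theorem 2.** *Assume (18), let $n$ be large, and put $L_0=nC-\frac q2\log n$, with $C$ as in (2).*

*(a) Every perfect code, keyed or not, with $\mathrm E\{s(\boldsymbol X,\boldsymbol Y)\}\le nD$ has $L\le L_0+O(1)$.*

*(b) There is a keyless perfect variable-length code with $s(\boldsymbol X,\boldsymbol Y)\le nD$ always and $L\ge L_0-O(1)$.*

*(c) There is a keyless perfect fixed-size code with $\mathrm E\{s(\boldsymbol X,\boldsymbol Y)\}\le nD$ and $L\ge L_0-O(1)$.*

The expectations are over the host in $\mathcal T$, the message and the randomness of the code.

### A. Counting admissible rearrangements

By strict concavity of joint entropy, (2) has a unique optimal joint law $\pi$, which is therefore symmetric. A mixture of the identity coupling and the product coupling is strictly feasible and has positive entries. Hence $\pi$ has positive entries, and the Lagrange conditions give

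$$\log\pi_{ab}=f_a+f'_b-\beta s(a,b)$$

for some numbers $f_a,f'_b$ and $\beta\ge0$. The product coupling is infeasible, so $\beta>0$, the distortion of $\pi$ equals $D$, and $0<C<H(\mathbf p)$.

Uniqueness and strict feasibility make $\pi$, $\beta$ and $C$ continuous in $(\mathbf p,D)$. The strict inequalities above thus hold uniformly on the compact set (18).

Let $W(b|a)=\pi_{ab}/p_a$. For $\mathbf x,\mathbf y\in\mathcal T$, the terms $f_a$ and $f'_b$ contribute only through the histogram, and so

$$W^n(\mathbf y|\mathbf x)=2^{-nC-\beta(s(\mathbf x,\mathbf y)-nD)}.\tag{19}$$

Let $V(t)$ be the number of $\mathbf y\in\mathcal T$ with $s(\mathbf x,\mathbf y)\le nD+t$. The following estimate is derived from (19) in the Appendix.

**Property 4 (Volume).** *There is a constant $K$ such that, for large $n$, we have $V(t)\le K2^{L_0+\beta t}$ for all $t$, and $V(t)\ge K^{-1}2^{L_0+\beta t}$ for $|t|\le\sqrt n$.*

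Part (b) follows by applying Theorem 1 with $V=V(0)$.

### B. Upper bound

Put $T=s(\boldsymbol X,\boldsymbol Y)-nD$. For any $\mathbf y$ and $z>0$, the hosts with $V(s(\mathbf x,\mathbf y)-nD)\le z$ all lie in a ball around $\mathbf y$ with at most $z$ elements. So (4) gives, for every value of the key,

$$\Pr\{|\mathcal I(\boldsymbol Y)|\,V(T)\le z\}\le\frac1r\sum_{\mathbf y}|\mathcal I(\mathbf y)|\frac z{|\mathcal I(\mathbf y)|}=z.$$

Integrating this tail bound yields $L\le\mathrm E\{\log V(T)\}+\log e$. Since $\mathrm E\{T\}\le0$, Property 4 gives $L\le L_0+\log(Ke)$. This is part (a).

### C. A code with a fixed message set

In a keyless perfect code with $M$ messages, each message has exactly $r/M$ codewords, so $M$ must divide $r$. Let $t_0>0$ be a constant to be chosen below, and put $M_0=2^{L_0-\beta t_0}$. The Appendix shows that for large $n$ there is a divisor $M$ of $r$ with $M_0/2\le M\le M_0$.

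*a) A preliminary encoder:* Give every codeword an independent uniform label in $\{1,\dots,M\}$. For a given host and message, choose uniformly among the nearest codewords with the right label. Declare a failure if there is none within distortion $nD+\sqrt n$.

For $-t_0\le t\le\sqrt n$, the probability that no such codeword lies within $nD+t$ is at most

$$e^{-V(t)/M}\le\exp(-2^{\beta(t+t_0)}/K).$$

The failure probability $\vartheta$ is therefore $o(1/n)$. Counting failures as zero, the expected distortion is at most $nD-t_0+K'$, where

$$K'=\int_0^\infty\exp(-2^{\beta t}/K)\,dt$$

is bounded and does not depend on $t_0$.

*b) Near uniformity:* Let $f(\mathbf x,\mathbf y)$ be the probability of choosing $\mathbf y$ for host $\mathbf x$ when the message is the label of $\mathbf y$. Put $Z_{\mathbf y}=\sum_{\mathbf x}f(\mathbf x,\mathbf y)$. A perfect code would have $Z_{\mathbf y}=M$. By symmetry $\mathrm E\{Z_{\mathbf y}\}=M(1-\vartheta)$, even conditionally on the label of $\mathbf y$.

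Given that label, $Z_{\mathbf y}$ depends only on which other codewords share it. These are independent events of probability $1/M$. Changing the event for $\mathbf y'$ changes $Z_{\mathbf y}$ by at most the number $A(\mathbf y,\mathbf y')$ of hosts within $nD+\sqrt n$ of both codewords. The Efron–Stein inequality gives

$$\mathrm{Var}\{Z_{\mathbf y}\}\le\frac1M\sum_{\mathbf y'}A(\mathbf y,\mathbf y')^2.\tag{20}$$

The sum counts closed walks of length four from $\mathbf y$. By the method of types it is at most

$$(n+1)^{q^4}\,2^{n\max H(X_2,X_3,X_4|X_1)}.$$

The maximum is over laws with all marginals equal to $\mathbf p$ and with distortion at most $D+n^{-1/2}$ on each of the four cyclically consecutive pairs.

We claim that for large $n$ this maximum is at most $3C-\gamma$, for a constant $\gamma>0$. Otherwise, compactness gives a pair $(\mathbf p,D)$ satisfying (18), and a law with these marginals, whose four distortions are at most $D$ and whose joint entropy is at least $H(\mathbf p)+3C$.

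The chain rule, started at any point of the cycle, bounds the joint entropy by $H(\mathbf p)+3C$. Equality forces every consecutive pair to have law $\pi$, and forces $X_1,X_2,X_3,X_4$ to be a Markov chain. Computing the law of $(X_1,X_4)$ in two ways gives $W^3=W$, so all odd powers of $W$ equal $W$. But $W$ is positive, so its powers converge to a matrix with identical rows. Then $\pi$ would be the product coupling, which is infeasible. This proves the claim.

Since $\log M=nC-O(\log n)$, (20) now shows that $\mathrm{Var}\{Z_{\mathbf y}\}/M^2$ is exponentially small. Therefore

$$\mathrm E\{|Z_{\mathbf y}-M|\}=o(M/n).\tag{21}$$

*c) Exact repair:* Relabel surplus codewords so that each label occurs exactly $r/M$ times. The expected number relabeled is at most $M\sqrt{r/M}$, which is $o(r/n)$ because $C<H(\mathbf p)$. Set $f(\cdot,\mathbf y)=0$ for these codewords. For any other codeword with $Z_{\mathbf y}>M$, multiply $f(\cdot,\mathbf y)$ by $M/Z_{\mathbf y}$.

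For each message, $f$ is now an $r\times(r/M)$ matrix with row sums at most one and column sums at most $M$. The total row deficit equals the total column deficit. We can therefore add nonnegative entries until all row sums are one and all column sums are $M$. These matrices define an error-free encoder that outputs every codeword with probability exactly $1/r$.

By (21) and the bound on relabeling, the added entries have expected total probability $o(1/n)$. They add $o(1)$ to the expected distortion. With $t_0=K'+1$, some labeling thus has average distortion at most $nD$, while $\log M\ge L_0-\beta t_0-1$. This proves part (c) and completes Theorem 2. ∎

## VI. Numerical Examples

*Example 1:* Take an 8-bit host with $n=2^{20}$ in which every value occurs 4096 times, and allow squared distortion $n/2$. This is the distortion of least-significant-bit embedding. The partitioning into adjacent pairs in [1] has rate just below 1 bit per element, and (1) gives $\rho_u\approx1.2546$.

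For each pair of adjacent values, move 1024 elements from the lower value to the upper one and 1024 in the opposite direction. This preserves the histogram and has distortion $255\cdot2048<n/2$. Counting only the choices at the 254 interior values,

$$V\ge\left(\frac{4096!}{2048!\,1024!\,1024!}\right)^{254}\ge2^{254\cdot6119}.$$

Theorem 1 gives a keyless perfect code of rate above 1.48 bits per element. It meets the distortion limit for every host and every message.

*Example 2:* Take a binary host with $n/2$ ones, and allow at most two changed elements. Then $V=n^2/4+1$. For large $n$, Theorem 1 embeds more than $2\log n-4.45$ bits on average with at most one swap, and no perfect code exceeds $2\log n-2+o(1)$. The whole payload is logarithmic here, so the asymptotic formula (2) does not determine it.

## VII. Concluding Remarks

For perfect universal steganography of a finite memoryless host, an invariant hard constraint changes the optimum expected payload only by replacing the number of rearrangements with the number of admissible ones, up to a bounded loss. Once $\log V\ge630$, a secret key of any length adds less than 2.45 bits to it.

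Two questions remain open. The worst-case asymptotic loss of keyless variable-length codes lies between 2 and $\log(2e)$, and we have not determined it. Also, our codes are tables over all rearrangements, whereas the codes of [1] run on arithmetic coding. We do not know whether a bounded loss can be achieved in polynomial time.

## Appendix

*a) Proof of Property 4:* Fix $\mathbf x\in\mathcal T$, draw $\boldsymbol Y$ from $W^n(\cdot|\mathbf x)$, and let $N$ be the $q\times q$ joint histogram. Its rows are independent multinomial vectors, with total mean $n\pi$. For some constant $K_1$,

$$\Pr\{N\}\le K_1\,n^{-q(q-1)/2}\exp\Big(-\frac{\|N-n\pi\|^2}{K_1n}\Big).\tag{22}$$

When every entry is at least half its mean, this follows from Stirling's formula and Pinsker's inequality. Otherwise the method of types gives an exponentially small bound, which absorbs the polynomial factor. Stirling's formula also gives $\Pr\{N\}=\Theta(n^{-q(q-1)/2})$ when $\|N-n\pi\|=O(\sqrt n)$.

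The event $\boldsymbol Y\in\mathcal T$ says that both margins of $N$ equal $\mathbf h$. Such a table is determined by its $(q-1)^2$ entries $N_{ab}$ with $a,b<q$. The distortion is an affine function of these entries, in which $N_{11}$ has coefficient $-w$, where $w=2s(1,q)>0$.

Fix a half-open window of length $w$. For each choice of the other $(q-1)^2-1$ entries, exactly one integer $N_{11}$ places the distortion in the window. Summing (22) over those entries gives

$$\Pr\{\boldsymbol Y\in\mathcal T,\ t-w<s(\mathbf x,\boldsymbol Y)-nD\le t\}=O\big(n^{[(q-1)^2-1-q(q-1)]/2}\big)=O(n^{-q/2}),$$

uniformly in $t$.

If $|t|\le\sqrt n$, restrict the other entries to lie within $\sqrt n$ of their means. The whole table is then within $O(\sqrt n)$ of $n\pi$, and in particular is nonnegative. So the same probability is also $\Omega(n^{-q/2})$.

By (19), the number of rearrangements in the window is this probability times $\Theta(2^{nC+\beta t})$. One window gives the lower bound on $V(t)$. Summing the geometric series over the windows ending at $t,t-w,t-2w,\dots$ gives the upper bound. ∎

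*b) A divisor of $r$ near $M_0$:* By (18), $\varepsilon\le1/2$ and every $h_a$ is at most $(1-\varepsilon)n$. Every prime in $((1-\varepsilon)n,n]$ therefore divides $r$.

By the prime number theorem, we can choose $\lceil\sqrt n\rceil$ primes in $((1-\varepsilon)n,(1-2\varepsilon/3)n]$, with product $P$, and equally many in $((1-\varepsilon/3)n,n]$, with product $P'$. For large $n$ we have $P'\ge nP$, and both products are $2^{o(n)}$.

Since $0<C<H(\mathbf p)$, it follows that $1\le M_0/P\le r/(PP')$. All prime factors of $r/(PP')$ are at most $n$, so this number has a divisor $M_1$ with

$$\frac{M_0}{nP}<M_1\le\frac{M_0}P.$$

Thus $M_1P\le M_0<M_1P'$. Replace the primes of $P$ by those of $P'$ one at a time. Each step gives a divisor of $r$ and increases it by a factor of at most two. The last divisor that does not exceed $M_0$ is at least $M_0/2$. ∎
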